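\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\Lo}{\mathcal L}
\newcommand{\Po}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{Exact convergence rates of Dykstra's algorithm for affine sections of the monotone extended second-order cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the speed of Dykstra's algorithm for projecting onto a nonempty intersection of a nonpolyhedral monotone extended second-order cone (MESOC) with an affine subspace. No constraint qualification is assumed. Either the convergence is linear, or the error after $k$ iterations is asymptotic to a positive multiple of $k^{-1}$, $k^{-1/3}$ or $k^{-1/4}$. All four behaviours occur for hyperplanes. For affine sections of a product of $m$ such cones, in particular of $m$ Lorentz cones of dimension at least three, the slowest rate is shown to be exactly $k^{-1/(2^{m+2}-4)}$. The constants depend on the data of the problem.
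\end{abstract}

\section{Introduction}
Our aim in this paper is to find out how fast Dykstra's algorithm projects onto affine sections of the monotone extended second-order cone
\[
\Lo_{p,q}:=\{(x_1,\ldots,x_p,u)\in\R^p\times\R^q:~x_1\ge\cdots\ge x_p\ge\|u\|\}.
\]
We take $p\ge1$ and $q\ge2$, so that the cone is not polyhedral. Ferreira, Gao and N\'emeth \cite{FGN} introduced the MESOC and showed that the pool-adjacent-violators algorithm projects onto it. They proposed to use this projection inside Dykstra's algorithm \cite{BD} in order to project onto the intersection of the cone with a hyperplane.

We determine what this proposal can achieve. For every affine subspace meeting the cone and every point to be projected, the convergence is linear or the error is asymptotic to $Ck^{-1}$, $Ck^{-1/3}$ or $Ck^{-1/4}$, where $C>0$ depends on the data (Theorem~\ref{th:main}). The last two rates occur precisely when there is no Lagrange multiplier. Hyperplanes exhibit all four behaviours, and in one example the error is asymptotic to $\frac12(pk)^{-1/4}$ (Proposition~\ref{pr:ex}). For a product of $m$ MESOCs the error is always $O(k^{-1/(2^{m+2}-4)})$, and a subspace of codimension $2m-1$ attains this order (Theorem~\ref{th:prod}).

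Dykstra's algorithm converges linearly for half-spaces \cite{DH}, whereas its dual variables may diverge when curved sets merely touch \cite{Han}. Wang and Pong \cite{WP} obtained rates for cone reducible sets, including linear convergence in the $C^2$ case, under a relative interior condition and strict complementarity. Our three sublinear rates arise where these assumptions fail. The closest exact results concern alternating projections, which find some point of the intersection but in general not the nearest one. For that method Ochiai, Sekiguchi and Waki \cite{OSW} established the sharp rate $k^{-1/2}$ for the Lorentz cone and an affine subspace. Drusvyatskiy, Li and Wolkowicz \cite{DLW} proved the bound $O(k^{-1/(2^{d+1}-2)})$ for semidefinite systems of singularity degree $d\ge1$. To our knowledge, the classification and the worst-case exponents obtained here are new even for Lorentz cones.

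Several of our tools come from earlier work. The interpretation of Dykstra's algorithm as a dual gradient method is found in \cite{Malick,HM}. Our error bound refines those obtained by facial reduction in \cite{Sturm,Lourenco}, and the example for products modifies the usual chain of repeated squares, see \cite{Sturm}. Gradient iterates were compared with minimizers over growing balls in \cite{JDST}. The quotient of a function by a power of the distance to the limit of a gradient trajectory was studied in \cite{KMP}.

The paper is arranged in the following way. Section~\ref{sec:pre} contains the notation and the algorithm. In Section~\ref{sec:dual} we relate the iterates to the decay of the dual function, and in Section~\ref{sec:eb} we estimate this decay. The classification and the examples are given in Section~\ref{sec:main}. Section~\ref{sec:prod} treats products, and the last section comments on the scope of the results.

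\section{Preliminaries}\label{sec:pre}
We denote by $P_X$ the projection onto a closed convex set $X$, by $\K^*$ the dual of a cone $\K$, and by $e$ the vector $(1,\ldots,1)\in\R^p$. For nonnegative quantities, $a\lesssim b$ means $a\le Cb$ with a constant $C$ depending only on the fixed data. For sequences this is required only for large $k$. We write $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\sim b$ if $a/b\to1$. Convergence is called \emph{linear} if the error is $O(\eta^k)$ for some $\eta\in(0,1)$.

We will use Hoffman's error bound \cite{Hoffman} in the following form.
\begin{theorem}\label{th:hof}
Let $A_1,\ldots,A_l$ be linear maps and $\Po_1,\ldots,\Po_l$ polyhedra such that the set $X:=\{x:~A_ix\in\Po_i,~i=1,\ldots,l\}$ is nonempty. Then $\dist(x,X)\lesssim\sum_i\dist(A_ix,\Po_i)$ for all $x$.
\end{theorem}
We will also use the fact that a semialgebraic function of $R>0$ is monotone for large $R$ and, unless it is eventually zero, is asymptotic to a nonzero multiple of a power of $R$; see \cite{BCR}.

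The Lorentz cone $\Lo:=\Lo_{1,q}$ is self-dual. A \emph{frame} of $\Lo$ is a pair $d=(1,w)/\sqrt2$, $d'=(1,-w)/\sqrt2$ with $\|w\|=1$. Either member can be any prescribed unit vector on the boundary of $\Lo$. Given a frame, we write $\xi=(a,b,v)$, where $a=\ip\xi d$, $b=\ip{\xi}{d'}$, and $v\in\R^{q-1}$ is the component orthogonal to $d$ and $d'$. Then
\[
\Lo=\{(a,b,v):~a\ge0,~b\ge0,~2ab\ge\|v\|^2\}.
\]
Since $b^2+\|v\|^2\le b(b+2a)$ on $\Lo$, we have
\begin{equation}\label{eq:ray}
\dist(\xi,\R_+d)^2\le3\|\xi\|\ip{\xi}{d'},\qquad\xi\in\Lo,
\end{equation}
and the same holds with $d$ and $d'$ exchanged. The equality case of Cauchy's inequality shows that, if $0\ne(a,b,v)\in\Lo$ is orthogonal to $\nu\in\Lo$, then
\begin{equation}\label{eq:compl}
\nu=\sigma(b,a,-v),\qquad\sigma\ge0,\qquad\sigma(2ab-\|v\|^2)=0.
\end{equation}

Throughout the paper, $\K$ is a cone of the form
\begin{equation}\label{eq:K}
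\K=\{x\in\R^n:~Dx\ge0,~M_ix\in\Lo_{1,q_i},~i=1,\ldots,m\},
\end{equation}
where $m\ge1$, $q_i\ge2$, and $x\mapsto(Dx,M_1x,\ldots,M_mx)$ is a linear isomorphism. When $m=1$ we omit the index $i$. The MESOC corresponds to
\[
m=1,\qquad Dx=(x_1-x_2,\ldots,x_{p-1}-x_p),\qquad Mx=(x_p,u),
\]
and products of $m$ MESOCs are also of the form \eqref{eq:K}. Every $s\in\R^n$ has a unique representation $s=D^\top\mu+\sum_iM_i^\top\nu_i$. We call $\mu,\nu_1,\ldots,\nu_m$ its \emph{dual coordinates}. They depend linearly on $s$, and $s\in\K^*$ if and only if $\mu\ge0$ and $\nu_i\in\Lo_{1,q_i}$ for all $i$.

Fix an affine subspace $\A$ meeting $\K$ and a point $z\in\R^n$. Put
\[
\bar x:=P_{\K\cap\A}(z),\qquad c:=z-\bar x,\qquad V:=\A-\bar x,\qquad W:=V^\perp,\qquad\Pi:=P_W.
\]
Thus,
\begin{equation}\label{eq:opt}
\ip{c}{x-\bar x}\le0,\qquad x\in\K\cap\A.
\end{equation}
Let $I:=\{j:~(D\bar x)_j=0\}$, and let $D_J$ consist of the rows of $D$ indexed by a set $J$.

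An affine subspace needs no correction term, so \emph{Dykstra's algorithm} reads
\[
x^k=P_\K(y^k+g^k),\qquad g^{k+1}=y^k+g^k-x^k,\qquad y^{k+1}=P_\A(x^k),
\]
with $y^0=z$ and $g^0=0$. Setting $\lambda^k:=z-y^k-g^k$, we obtain
\begin{equation}\label{eq:dyk}
\lambda^0=0,\qquad x^k=P_\K(z-\lambda^k),\qquad\lambda^{k+1}=\lambda^k+\Pi(x^k-\bar x).
\end{equation}
By \cite{BD}, $x^k\to\bar x$. Projecting onto $\A$ first amounts to replacing $z$ by $P_\A(z)$. A \emph{multiplier} is a vector $\lambda\in W$ with $P_\K(z-\lambda)=\bar x$. By Moreau's theorem \cite{Moreau}, $x=P_\K(y)$ if and only if $x\in\K$, $x-y\in\K^*$ and $x\perp x-y$. Hence, the set of multipliers is
\begin{equation}\label{eq:mult}
\Lambda=\{\lambda\in W:~\lambda-c\in\K^*\cap\bar x^\perp\}.
\end{equation}

\section{The dual function}\label{sec:dual}
In this section we study \eqref{eq:dyk} as a gradient method. To each $\lambda\in W$ we associate
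\[
x:=P_\K(z-\lambda),\qquad h:=x-\bar x,\qquad s:=h-c+\lambda,
\]
and the dual coordinates $\mu,\nu_i$ of $s$. A superscript $k$ indicates that $\lambda=\lambda^k$. Moreau's theorem gives $s\in\K^*$, $\mu\perp Dx$, $\nu_i\perp M_ix$ and $\|s\|\le\|z-\lambda\|$. Since $\lambda\perp V$,
\begin{equation}\label{eq:test}
\ip sf=\ip hf-\ip cf,\qquad f\in V.
\end{equation}
Moreover, if $\|h\|$ is small enough, then
\begin{equation}\label{eq:J}
\supp\mu\subseteq J:=\{j:~(Dx)_j=0\}\subseteq I,\qquad D_Jh=0,\qquad D_Ih\ge0.
\end{equation}
The \emph{dual function} $G:W\to\R_+$ is
\begin{equation}\label{eq:G}
G(\lambda):=\max_{f\in\K-\bar x}\Big(\ip{c-\lambda}{f}-\tfrac12\|f\|^2\Big)=\tfrac12\|h\|^2+\ip{s}{\bar x},
\end{equation}
the maximum being attained at $f=h$. This function is convex and semialgebraic, its zero set is $\Lambda$, and its gradient $\nabla G(\lambda)=-\Pi h$ is $1$-Lipschitz. So $\lambda^{k+1}=T(\lambda^k)$, where $T(\lambda):=\lambda-\nabla G(\lambda)$. Put $G_k:=G(\lambda^k)$ and $r_k:=\|\Pi h^k\|$.

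We need some standard estimates. The map $\nabla G$ is firmly nonexpansive \cite{BC}. Hence, $T$ is nonexpansive, $r_k$ is nonincreasing, and $\ip{\nabla G(\lambda^k)}{\nabla G(\lambda^{k+1})}\ge r_{k+1}^2$. The descent lemma and convexity give, respectively,
\begin{equation}\label{eq:desc}
G_k-G_{k+1}\ge\tfrac12r_k^2,\qquad G_k-G_{k+1}\ge r_{k+1}^2.
\end{equation}
The first inequality and convexity imply $2(G_{k+1}-G(\lambda))\le\|\lambda^k-\lambda\|^2-\|\lambda^{k+1}-\lambda\|^2$ for $\lambda\in W$. By summation, for $0\le j<k$,
\begin{equation}\label{eq:gd}
\|\lambda^k-\lambda\|^2+2(k-j)(G_k-G(\lambda))\le\|\lambda^j-\lambda\|^2,\qquad r_k^2\le\frac4kG_{\lceil k/2\rceil}.
\end{equation}
The following lemma expresses the behaviour of the iterates in terms of
\[
\varphi(R):=\min\{G(\lambda):~\lambda\in W,~\|\lambda\|\le R\}.
\]
\begin{lemma}\label{le:dyn}
Let $\kappa>0$.
\begin{itemize}
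\item[$(i)$] If $\varphi(R)\lesssim R^{-\kappa}$ for $R\ge1$, then
\[
\|\lambda^k\|\lesssim k^{1/(\kappa+2)},\qquad G_k\lesssim k^{-\kappa/(\kappa+2)},\qquad r_k\lesssim k^{-(\kappa+1)/(\kappa+2)}.
\]
\item[$(ii)$] If $\varphi(R)\asymp R^{-\kappa}$ for $R\ge1$, then $k^{\kappa/(\kappa+2)}G_k$ has a limit in $(0,\infty)$.
\end{itemize}
\end{lemma}
\begin{proof}
For item $(i)$, take $R=k^{1/(\kappa+2)}$ and a point $\lambda$ attaining $\varphi(R)$. Then \eqref{eq:gd} with $j=0$ gives $\|\lambda^k-\lambda\|^2+2kG_k\le R^2+2k\varphi(R)\lesssim R^2$. This proves the first two estimates, and the third follows from the second part of \eqref{eq:gd}.

In item $(ii)$ the function $G$ has no minimizer. Hence, the convex set of points attaining $\varphi(R)$ lies on the sphere of radius $R$, and so it is a single point $R\zeta(R)$ with $\|\zeta(R)\|=1$. At this point $\nabla G=-\psi(R)\zeta(R)$ with $\psi(R)>0$, and convexity yields
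\[
\varphi(R')\ge\varphi(R)-\psi(R)(R'-R),\qquad R'>0.
\]
Both $\varphi$ and $\zeta$ are semialgebraic. Thus, $\varphi(R)\sim C_0R^{-\kappa}$ for some $C_0>0$, and $\zeta$ has finite variation on $[R_0,\infty)$ for a large $R_0$. Taking $R'=(1\pm\eta)R$ with arbitrarily small $\eta$ shows that $\psi(R)\sim\kappa C_0R^{-\kappa-1}$.

Define $R_{k+1}:=R_k+\psi(R_k)$ and $\zeta_k:=\zeta(R_k)$. Then $R_k\to\infty$ and $R_{k+1}^{\kappa+2}-R_k^{\kappa+2}\to\kappa(\kappa+2)C_0$, whence
\begin{equation}\label{eq:Rk}
R_k^{\kappa+2}\sim\kappa(\kappa+2)C_0k.
\end{equation}
Since $T(R_k\zeta_k)=R_{k+1}\zeta_k$ and $T$ is nonexpansive,
\[
\|\lambda^{k+1}-R_{k+1}\zeta_{k+1}\|\le\|\lambda^k-R_k\zeta_k\|+R_{k+1}\|\zeta_{k+1}-\zeta_k\|.
\]
As $\sum_k\|\zeta_{k+1}-\zeta_k\|<\infty$, Kronecker's lemma gives $\|\lambda^k-R_k\zeta_k\|=o(R_k)$. Therefore, $G_k\ge\varphi(\|\lambda^k\|)\sim\varphi(R_k)$. For the opposite estimate, fix $\eta\in(0,1)$ and apply \eqref{eq:gd} with $j=\lfloor(1-\eta)k\rfloor$ and $\lambda=R_j\zeta_j$. By \eqref{eq:Rk},
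\[
G_k\le\varphi(R_j)+o(R_k^2/k)=\big((1-\eta)^{-\kappa/(\kappa+2)}+o(1)\big)\varphi(R_k).
\]
Letting $\eta\to0$, we conclude that $G_k\sim C_0R_k^{-\kappa}$, and \eqref{eq:Rk} completes the proof.
\end{proof}

\section{An error bound}\label{sec:eb}
To estimate $\varphi$ we need an error bound which takes the distance to $\bar x$ into account. Put $\theta:=2^{-m}$. Let $\Po$ be a polyhedron, let $M_1,\ldots,M_m$ be arbitrary linear maps, and let
\[
X:=\{x\in\Po:~M_ix\in\Lo_{1,q_i},~i=1,\ldots,m\}.
\]
We call $\hat x\in X$ a \emph{tangency point} of $X$ if, for every $i$, the vector $M_i\hat x$ is a nonzero boundary point of $\Lo_{1,q_i}$ and $M_iX\subseteq\R_+M_i\hat x$. Item $(i)$ below is known, see \cite{Sturm,Lourenco}. The additional factor in item $(ii)$ is what makes our exponents sharp.

\begin{lemma}\label{le:eb}
Let $\hat x\in X$, and let $x$ range over a bounded set on which $M_ix\in\Lo_{1,q_i}$ for all $i$. Then:
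\begin{itemize}
\item[$(i)$] $\dist(x,X)\lesssim\dist(x,\Po)^\theta$;
\item[$(ii)$] $\dist(x,X)\lesssim\big(\|x-\hat x\|\dist(x,\Po)\big)^\theta$, if $\hat x$ is not a tangency point of $X$.
\end{itemize}
\end{lemma}
\begin{proof}
We construct polyhedra $\Po=\Po_0\supseteq\Po_1\supseteq\cdots\supseteq X$ and sets $S_j$ of $j$ indices such that, for $i\in S_j$, the set $M_i\Po_j$ lies in a boundary ray of $\Lo_{1,q_i}$. Write $\varepsilon_j:=\dist(x,\Po_j)$, and note that $\varepsilon_j\le\|x-\hat x\|$.

We stop at stage $j$ if there is $x^\circ\in\Po_j$ such that $M_ix^\circ$ is interior to $\Lo_{1,q_i}$ for all $i\notin S_j$. This happens for $j=m$ at the latest. In this case, for a large constant $C$ and $t=C\varepsilon_j$, the point $(P_{\Po_j}(x)+tx^\circ)/(1+t)$ belongs to $X$. Hence, $\dist(x,X)\lesssim\varepsilon_j$.

If there is no such $x^\circ$, the separation theorem provides $\nu_i\in\Lo_{1,q_i}$, $i\notin S_j$, not all zero, such that $\sum_i\ip{\nu_i}{M_iy}\le0$ for $y\in\Po_j$. At $y=x$ all terms are nonnegative, so each of them is $\lesssim\varepsilon_j$. At $y\in X$ they all vanish. Choose $i$ with $\nu_i\ne0$, and a frame $d,d'$ such that $\nu_i-\eta d'\in\Lo_{1,q_i}$ for some $\eta>0$. Then $\ip{d'}{M_ix}\lesssim\varepsilon_j$ and $M_iX\subseteq\R_+d$. Put
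\[
S_{j+1}:=S_j\cup\{i\},\qquad\Po_{j+1}:=\{y\in\Po_j:~M_iy\in\R_+d\}.
\]
Theorem~\ref{th:hof} and \eqref{eq:ray} give $\varepsilon_{j+1}\lesssim\varepsilon_j+(\|M_ix\|\varepsilon_j)^{1/2}$. Thus, $\varepsilon_{j+1}\lesssim\varepsilon_j^{1/2}$, which proves item $(i)$. If $M_i\hat x=0$, we have the stronger estimate $\varepsilon_{j+1}\lesssim(\|x-\hat x\|\varepsilon_j)^{1/2}$.

If the construction stops at $j<m$, then $\varepsilon_j\lesssim\varepsilon_0^{2\theta}\le(\|x-\hat x\|\varepsilon_0)^\theta$. If it stops at $j=m$ and $\hat x$ is not a tangency point, then $M_i\hat x=0$ for some $i$. The stronger estimate then applies at one of the $m$ steps, and $\varepsilon_m\lesssim(\|x-\hat x\|\varepsilon_0)^\theta$. This proves item $(ii)$.
\end{proof}

We now apply the lemma to $X=\K\cap\A$, with $\Po=\{x\in\A:~Dx\ge0\}$.
\begin{proposition}\label{pr:up}
For $R\ge1$ the following estimates are valid.
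\begin{itemize}
\item[$(i)$] If $\bar x$ is not a tangency point of $\K\cap\A$, then $\varphi(R)\lesssim R^{-2/(2^{m+1}-3)}$ and $\|h^k\|\lesssim k^{-1/(2^{m+2}-4)}$.
\item[$(ii)$] If $\bar x$ is a tangency point of $\K\cap\A$, then $\varphi(R)\lesssim R^{-1/(2^m-1)}$ and $\|h^k\|\lesssim k^{-1/(2^{m+1}-1)}$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\lambda$ attain $\varphi(R)$, and put $r:=\|\Pi h\|$. Optimality over the ball gives $\ip\lambda h=Rr$, so
\[
0\le\varphi(R)=\ip ch-Rr-\tfrac12\|h\|^2.
\]
In particular, $\|h\|\le2\|c\|$. By \eqref{eq:opt} we have $\ip ch\le\|c\|\dist(x,\K\cap\A)$, and by Theorem~\ref{th:hof} we have $\dist(x,\Po)\lesssim r$.

In item $(i)$, Lemma~\ref{le:eb} and Young's inequality with weights $\theta$, $\theta/2$, $1-3\theta/2$ yield
\[
\ip ch\le C(r\|h\|)^\theta\le Rr+\tfrac12\|h\|^2+C'R^{-\theta/(1-3\theta/2)}.
\]
This is the stated bound on $\varphi$. The bound on $h^k$ follows from Lemma~\ref{le:dyn} and $\|h^k\|^2\le2G_k$.

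In item $(ii)$, we have instead $\ip ch\le Cr^\theta\le Rr+C'R^{-\theta/(1-\theta)}$, which gives the bound on $\varphi$. By Lemma~\ref{le:dyn},
\begin{equation}\label{eq:Gr}
G_k+r_k^\theta\lesssim k^{-1/(2^{m+1}-1)}.
\end{equation}
For large $k$, let $J$ be as in \eqref{eq:J}, and let $f$ be the projection of $h^k$ onto the polyhedral cone
\[
\{y\in V:~D_Iy\ge0,~D_Jy=0,~M_iy\in\R M_i\bar x,~i=1,\ldots,m\}.
\]
Tangency and Lemma~\ref{le:eb} give $\dist(M_ih^k,\R M_i\bar x)\lesssim\dist(x^k,\K\cap\A)\lesssim r_k^\theta$. As there are finitely many sets $J$, Theorem~\ref{th:hof} implies $\|h^k-f\|\lesssim r_k^\theta$. For small $t>0$ we have $\bar x+tf\in\K\cap\A$, and so $\ip cf\le0$. Using \eqref{eq:test}, \eqref{eq:J} and \eqref{eq:G}, we obtain
\[
\|f\|^2=\ip{h^k}{f}\le\ip{s^k}{f}=\sum_i\ip{\nu_i^k}{M_if}\lesssim\|f\|\sum_i\ip{\nu_i^k}{M_i\bar x}\le\|f\|G_k.
\]
Therefore, $\|h^k\|\lesssim G_k+r_k^\theta$, and \eqref{eq:Gr} finishes the proof.
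\end{proof}

\section{Rates for the monotone extended second-order cone}\label{sec:main}
In this section $m=1$. We prepare the classification with three lemmas. Note first that, by \eqref{eq:J} and \eqref{eq:G},
\begin{equation}\label{eq:G1}
G_k=\tfrac12\|h^k\|^2+\ip{\nu^k}{M\bar x}\qquad\text{for large }k.
\end{equation}

\begin{lemma}\label{le:low}
Assume that $\Lambda=\emptyset$, and let $R\ge1$.
\begin{itemize}
\item[$(i)$] If $M\bar x=0$, then $\varphi(R)\asymp R^{-2}$.
\item[$(ii)$] If $M\bar x\ne0$, then $\varphi(R)\asymp R^{-1}$ and $\bar x$ is a tangency point of $\K\cap\A$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the polyhedra
\[
\mathcal C:=W-\{D^\top\mu:~\mu\ge0,~\supp\mu\subseteq I\},\qquad\mathcal N:=\{\nu\in\R^{1+q}:~M^\top\nu+c\in\mathcal C\}.
\]
If $G(\lambda)$ is small, then so is $h$, and \eqref{eq:J} gives $M^\top\nu+c-h=\lambda-D^\top\mu\in\mathcal C$. In particular, the closed set $\mathcal C+\operatorname{range}M^\top$ contains $c-h^k$ for large $k$. It therefore contains $c$, that is, $\mathcal N\ne\emptyset$. Using Theorem~\ref{th:hof}, for every $\lambda\in W$ with $G(\lambda)$ small we get
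\begin{equation}\label{eq:N}
\dist(\nu,\mathcal N)\lesssim\|h\|,\qquad\|\nu\|\lesssim1+\|\lambda\|.
\end{equation}
Only such $\lambda$ matter for the lower bounds on $\varphi$. By \eqref{eq:mult}, the assumption $\Lambda=\emptyset$ means that $\mathcal N$ is disjoint from $\Lo\cap(M\bar x)^\perp$.

To prove item $(i)$, write $\mathcal N=\{\xi:~B\xi\ge g\}$ and put
\[
\Po:=\{(\xi,t):~B\xi\ge tg,~t\ge0\},\qquad X:=\{(\xi,t)\in\Po:~\xi\in\Lo\}.
\]
The set $X$ contains the origin, and $t=0$ on $X$ because $\mathcal N\cap\Lo=\emptyset$. Item $(i)$ of Lemma~\ref{le:eb}, applied at the point $(\nu,1)/(1+\|\nu\|)$, gives
\[
\frac1{1+\|\nu\|}\lesssim\left(\frac{\dist(\nu,\mathcal N)}{1+\|\nu\|}\right)^{1/2}.
\]
By \eqref{eq:N}, $\|h\|\gtrsim1/(1+\|\lambda\|)$, and so $\varphi(R)\gtrsim R^{-2}$. Proposition~\ref{pr:up} supplies the opposite bound.

In item $(ii)$, the set $\Lo\cap(M\bar x)^\perp$ is $\{0\}$ or a ray. Being a polyhedron disjoint from $\mathcal N$, it has positive distance from $\mathcal N$. Hence, by \eqref{eq:N}, its distance from $\nu$ is bounded away from zero when $G(\lambda)$ is small. If $M\bar x$ were interior to $\Lo$, then $\nu^k=0$ for large $k$, a contradiction. Thus, $M\bar x=\bar ad$ for some frame $d,d'$ and $\bar a>0$. By \eqref{eq:ray} and \eqref{eq:G},
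\[
1\lesssim\dist(\nu,\R_+d')^2\le3\|\nu\|\ip\nu d\lesssim(1+\|\lambda\|)G(\lambda).
\]
So $\varphi(R)\gtrsim R^{-1}$. This excludes item $(i)$ of Proposition~\ref{pr:up}, and its item $(ii)$ gives the remaining assertions.
\end{proof}

When $M\bar x\ne0$, the second term of \eqref{eq:G1} turns out to dominate, so the error cannot be read off from that formula. The next lemma recovers it.
\begin{lemma}\label{le:third}
If $\Lambda=\emptyset$ and $M\bar x\ne0$, then $k^{1/3}h^k$ converges to a nonzero vector.
\end{lemma}
\begin{proof}
By Lemmas~\ref{le:dyn} and~\ref{le:low} and Proposition~\ref{pr:up}, the sequence $k^{1/3}G_k$ has a positive limit, and
\[
\|h^k\|\lesssim k^{-1/3},\qquad r_k\lesssim k^{-2/3},\qquad\|\lambda^k\|\lesssim k^{1/3}.
\]
So it suffices to show that the bounded sequence $H_k:=h^k/G_k$ has a nonzero limit.

Choose a frame with $M\bar x=(\bar a,0,0)$, $\bar a>0$. Write $Mf=(a(f),b(f),v(f))$ for $f\in\R^n$, and $Mx^k=(a_k,b_k,v_k)$. By \eqref{eq:compl}, $\nu^k=\sigma_k(b_k,a_k,-v_k)$ for large $k$, and \eqref{eq:G1} gives
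\begin{equation}\label{eq:sb}
\sigma_kb_k/G_k\to1/\bar a.
\end{equation}
In particular, $\sigma_k>0$ and $2a_kb_k=\|v_k\|^2$. The numbers $\tau_k:=\sigma_kG_k$ are bounded, because $\sigma_k\lesssim1+\|\lambda^k\|$. Moreover, $\tau_k\|v(H_k)\|^2=2a_k\sigma_kb_k/G_k\to2$.

Let $(H,\tau)$ be the limit of a subsequence of $(H_k,\tau_k)$. Then $\tau\|v(H)\|^2=2$, so $H\ne0$ and $\tau>0$. Since $r_k$ and $b_k$ are $o(G_k)$, we also have $H\in V$, $b(H)=0$ and $D_IH\ge0$. For $f\in V$ with $b(f)=0$, identity \eqref{eq:test} reads
\begin{equation}\label{eq:star}
\ip{h^k}{f}-\ip cf=\ip{\mu^k}{Df}+\sigma_kb_ka(f)-\tau_k\ip{v(H_k)}{v(f)}.
\end{equation}
Along the subsequence, $\ip{\mu^k}{DH}=0$ eventually, because $(DH)_j>0$ forces $(Dx^k)_j>0$. Taking $f=H$ in \eqref{eq:star} therefore gives $\ip cH=2$.

Let $(H',\tau')$ be another cluster point. It has the same properties, and $\ip{\mu^k}{DH'}\ge0$ for all large $k$. Taking $f=H'$ along the first subsequence gives
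\[
\tau\|v(H)\|^2=2=\ip{c}{H'}\le\tau\ip{v(H)}{v(H')}.
\]
By symmetry, also $\|v(H')\|^2\le\ip{v(H)}{v(H')}$. Hence, $v(H)=v(H')$. Now take $f=H'-H$ in \eqref{eq:star} and divide by $G_k$. Since $\ip cf=0$, $v(f)=0$ and $\ip{\mu^k}{Df}\ge0$, it follows from \eqref{eq:sb} that
\[
\ip{H}{H'-H}\ge a(H'-H)/\bar a.
\]
Adding the inequality with $H$ and $H'$ exchanged yields $\|H-H'\|^2\le0$. Thus, $H_k\to H\ne0$.
\end{proof}

It remains to treat problems which have a multiplier. There, no rate lies between linear convergence and $k^{-1}$.
\begin{lemma}\label{le:one}
If $\Lambda\ne\emptyset$ and $x^k$ does not converge linearly, then $M\bar x=0$ and $k\|h^k\|$ has a limit in $(0,\infty)$.
\end{lemma}
\begin{proof}
By \eqref{eq:gd}, $G_k\to0$ and the distance from $\lambda^k$ to each point of $\Lambda$ is nonincreasing. Hence, $\lambda^k$ converges to some $\lambda^\infty\in\Lambda$, and $\delta^k:=\lambda^k-\lambda^\infty$ satisfies $\|\delta^k\|\le2\dist(\lambda^k,\Lambda)$. Put $\Delta_k:=\|\delta^k\|^2$ and
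\[
\Sigma:=\Lambda-c=(W-c)\cap\K^*\cap\bar x^\perp,\qquad s^\infty:=\lambda^\infty-c=D^\top\mu^\infty+M^\top\nu^\infty.
\]
Then $\dist(s^k,W-c)\le\|h^k\|$ and
\begin{equation}\label{eq:del}
s^k-s^\infty=h^k+\delta^k,\qquad\|h^k\|\le\|\delta^k\|\le2\|h^k\|+2\dist(s^k,\Sigma).
\end{equation}
By \eqref{eq:gd}, $\Delta_{k+1}+2G_{k+1}\le\Delta_k$. As the convergence is not linear, it follows that $\Delta_k>0$ for all $k$ and
\begin{equation}\label{eq:gam}
\liminf_{k\to\infty}\gamma_k=0,\qquad\text{where }\gamma_k:=G_k/\Delta_k.
\end{equation}
In particular, the estimate $\|\delta^k\|\lesssim\|h^k\|$ is false. From now on $k$ is large.

\emph{Step 1: the position of the limit.} Suppose that $M\bar x\ne0$. Then $\K^*\cap\bar x^\perp$ is polyhedral. If $M\bar x$ is interior to $\Lo$, then $\nu^k=0$. Otherwise, \eqref{eq:compl} and the boundedness of $\nu^k$ show that $\nu^k$ is within $O(\|h^k\|)$ of the ray $\Lo\cap(M\bar x)^\perp$. In both cases \eqref{eq:J} and Theorem~\ref{th:hof} give $\dist(s^k,\Sigma)\lesssim\|h^k\|$. By \eqref{eq:del}, this implies $\|\delta^k\|\lesssim\|h^k\|$, which is false. Therefore, $M\bar x=0$, and $G_k=\frac12\|h^k\|^2$ by \eqref{eq:G1}.

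Let $\Po$ be the polyhedron of those $s\in W-c$ whose dual coordinate $\mu$ is nonnegative and supported in $I$. Then $\Sigma=\{s\in\Po:~\nu\in\Lo\}$, and $\dist(s^k,\Po)\lesssim\|h^k\|$ by Theorem~\ref{th:hof}. We apply Lemma~\ref{le:eb} to $\Sigma$ and the map $s\mapsto\nu$. If $s^\infty$ were not a tangency point, then \eqref{eq:del} would give $\|\delta^k\|\lesssim(\|\delta^k\|\|h^k\|)^{1/2}$, which is again false. So there is a frame in which $\nu^\infty=(0,\beta_\infty,0)$ with $\beta_\infty>0$.

Item $(i)$ of the same lemma gives $\Delta_k\lesssim\|h^k\|$, that is, $\Delta_k^2\lesssim G_k$. Together with $\Delta_{k+1}+2G_{k+1}\le\Delta_k$, this yields $1/\Delta_{k+1}-1/\Delta_k\gtrsim1$. Using \eqref{eq:gd} with $j=\lfloor k/2\rfloor$ and $\lambda=\lambda^\infty$, we arrive at
\begin{equation}\label{eq:ups}
\Delta_k\lesssim k^{-1},\qquad G_k\lesssim k^{-2},\qquad r_k\lesssim k^{-3/2}.
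\end{equation}

\emph{Step 2: two local estimates.} Write $\nu^k=(\alpha,\beta,\omega)$. By \eqref{eq:del}, $\alpha+|\beta-\beta_\infty|+\|\omega\|\lesssim\|\delta^k\|$. By \eqref{eq:compl},
\[
Mh^k=Mx^k=t(\beta,\alpha,-\omega),\qquad0\le t\lesssim\|h^k\|,
\]
and if $t>0$, then $\alpha=\|\omega\|^2/(2\beta)\lesssim\Delta_k$. Let $J$ be as in \eqref{eq:J}, and let $f$ be the projection of $h^k$ onto the subspace
\[
\{y\in V:~D_Jy=0,~My\in\R(t,0,0)\}.
\]
Only finitely many subspaces occur, so Theorem~\ref{th:hof} gives
\begin{equation}\label{eq:eps}
\varepsilon:=\|h^k-f\|\lesssim r_k+\|h^k\|\|\delta^k\|.
\end{equation}
Write $Mf=(a,0,0)$, where $a=0$ if $t=0$. Since $\delta^k\perp f$ and $\supp\mu^\infty\subseteq\supp\mu^k\subseteq J$,
\begin{equation}\label{eq:ff}
\|f\|^2=\ip{h^k}{f}=\ip{s^k-s^\infty}{f}=\alpha a.
\end{equation}
Hence, $\|f\|\lesssim\Delta_k$, whether or not $t=0$. As $\delta^k\to0$, it follows from \eqref{eq:eps} that
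\begin{equation}\label{eq:KL}
\|h^k\|\lesssim r_k+\Delta_k.
\end{equation}
Next, put $E_k:=\ip{\nabla G(\lambda^k)}{\delta^k}=-\ip{h^k}{\delta^k}$. From \eqref{eq:del} and $\ip{h^k}{s^k}=0$ we obtain
\begin{equation}\label{eq:E}
E_k=\|h^k\|^2+\ip{h^k}{s^\infty}=\|h^k\|^2+\beta_\infty t\alpha.
\end{equation}
By \eqref{eq:ff}, $\|h^k\|^2=\alpha a+\varepsilon^2$, and so $E_k-4G_k=\alpha(\beta_\infty t-a)-\varepsilon^2$. The first term on the right vanishes if $t=0$. Otherwise, $|\beta t-a|\lesssim\varepsilon$ shows that it is $O(\Delta_k(\varepsilon+\|h^k\|\|\delta^k\|))$. Thus, \eqref{eq:ups} and \eqref{eq:eps} give
\begin{equation}\label{eq:euler}
E_k=4G_k+O(k^{-5/2}).
\end{equation}

\emph{Step 3: the order of the error.} Put $\rho_k:=G_k/\Delta_k^2$. By Step 1, $\rho_k\gtrsim1$. By \eqref{eq:desc} and \eqref{eq:KL}, there is $\eta\in(0,1/2)$ such that
\[
G_{k+1}\le(1-2\eta)G_k+\tfrac12\Delta_k^2.
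\]
Also, $\|\delta^{k+1}\|\ge\|\delta^k\|-\|h^k\|=(1-\sqrt{2\gamma_k})\|\delta^k\|$. Consequently, for a sufficiently small constant $\gamma>0$, the inequality $\gamma_k\le\gamma$ implies
\[
\gamma_{k+1}\le(1-\eta)\gamma_k+\Delta_k,\qquad\rho_{k+1}\le(1-\eta)\rho_k+1.
\]
By \eqref{eq:gam}, there are arbitrarily large $k$ with $\gamma_k\le\gamma$ and $\Delta_k\le\eta\gamma$. From such an index on, the first inequality keeps $\gamma_k\le\gamma$, and the second keeps $\rho_k$ bounded. So $\rho_k\asymp1$. Now \eqref{eq:E} gives $E_k\lesssim\Delta_k^2$, and the identity
\begin{equation}\label{eq:rec}
\Delta_{k+1}=\Delta_k-2E_k+r_k^2
\end{equation}
shows that $1/\Delta_{k+1}-1/\Delta_k\lesssim1$. Therefore, $\Delta_k\asymp\gamma_k\asymp k^{-1}$ and $G_k\asymp k^{-2}$.

\emph{Step 4: existence of the limit.} By \eqref{eq:desc} and Cauchy's inequality, $G_k-G_{k+1}\ge E_{k+1}^2/\Delta_{k+1}$. Combining this and \eqref{eq:rec} with \eqref{eq:euler}, we find
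\[
\log\frac{G_k}{G_{k+1}}\ge16\gamma_{k+1}-O(k^{-3/2}),\qquad\log\frac{\Delta_k}{\Delta_{k+1}}=8\gamma_k+O(k^{-3/2}).
\]
Hence, the bounded sequence $\log\rho_k+16\gamma_k$ increases by at most $O(k^{-3/2})$ at step $k$, and so it converges. Thus, $\rho_k\to\rho\in(0,\infty)$. By \eqref{eq:euler} and \eqref{eq:rec}, $1/\Delta_{k+1}-1/\Delta_k\to8\rho$. We conclude that $k\|h^k\|=\sqrt{2\rho_k}\,k\Delta_k\to\sqrt{2\rho}/(8\rho)$.
\end{proof}

We can now state the main result.
\begin{theorem}\label{th:main}
Let $p\ge1$, $q\ge2$, let $\A$ be an affine subspace meeting $\Lo_{p,q}$, and let $z\in\R^{p+q}$. Let $\bar x=P_{\Lo_{p,q}\cap\A}(z)$, and let $x^k$ be generated by \eqref{eq:dyk} with $\K=\Lo_{p,q}$. With a constant $C>0$ depending on these data, we have:
\begin{itemize}
\item[$(1)$] If a multiplier exists and $\bar x_p>0$, then $x^k$ converges linearly.
\item[$(2)$] If a multiplier exists and $\bar x_p=0$, then $x^k$ converges linearly or $\|x^k-\bar x\|\sim Ck^{-1}$.
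\item[$(3)$] If no multiplier exists and $\bar x_p>0$, then $\|x^k-\bar x\|\sim Ck^{-1/3}$.
\item[$(4)$] If no multiplier exists and $\bar x_p=0$, then $\|x^k-\bar x\|\sim Ck^{-1/4}$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $M\bar x=(\bar x_p,\bar u)$ and $\bar x_p\ge\|\bar u\|$, we have $M\bar x=0$ if and only if $\bar x_p=0$. Items (1) and (2) follow from Lemma~\ref{le:one}, and item (3) from Lemma~\ref{le:third}. In item (4), Lemma~\ref{le:low} allows us to apply item $(ii)$ of Lemma~\ref{le:dyn} with $\kappa=2$. Hence, $k^{1/2}G_k$ has a positive limit, and $G_k=\frac12\|x^k-\bar x\|^2$ for large $k$ by \eqref{eq:G1}.
\end{proof}

\begin{remark}
In the three sublinear cases the proofs show that $r_k=\|x^k-y^{k+1}\|$ is $O(k^{-3/2})$, $O(k^{-2/3})$ and $O(k^{-3/4})$, respectively. So the iterates $y^k\in\A$ have the same asymptotic error as $x^k$, and the distance between the two sequences is of smaller order than this error.
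\end{remark}

The following examples show that none of the rates can be removed, even for hyperplanes through the origin. We display the coordinates $(x_1,\ldots,x_p,u_1,u_2)$ of a point and take the remaining ones to be zero.
\begin{proposition}\label{pr:ex}
Let $p\ge1$, $q\ge2$, $\K=\Lo_{p,q}$, $\A_1:=\{u_2=0\}$ and $\A_2:=\{x_1+\cdots+x_p=pu_1\}$.
\begin{itemize}
\item[$(i)$] For $\A_1$ and $z=(0,0,1)$, we have $\|x^k-\bar x\|=(p+1)^{-1/2}\big(\frac p{p+1}\big)^k$.
\item[$(ii)$] For $\A_1$ and $z=(-e/p,1,1)$, we have $\|x^k-\bar x\|\sim\frac12\sqrt{p+1}\,k^{-1}$.
\item[$(iii)$] For $\A_2$ and $z=(e,1,1)$, we have $\|x^k-\bar x\|\sim\big(\frac{4p+5}{4p+4}\big)^{1/2}\big(\frac{2p+2}{3p}\big)^{1/3}k^{-1/3}$.
\item[$(iv)$] For $\A_2$ and $z=(0,0,1)$, we have $\|x^k-\bar x\|\sim\frac12(pk)^{-1/4}$.
\end{itemize}
\end{proposition}
\begin{proof}
If $w\ne0$ and $-\|w\|/p\le\zeta\le\|w\|$, then
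\begin{equation}\label{eq:pool}
P_\K(\zeta e,w)=\xi\Big(e,\frac w{\|w\|}\Big),\qquad\xi=\frac{p\zeta+\|w\|}{p+1}.
\end{equation}
This is the case of \cite[Section 5]{FGN} in which all coordinates are pooled, and it can be checked directly by Moreau's theorem. The norm of the projection is $\xi\sqrt{p+1}$.

In item $(i)$, $z-\lambda^k=(0,0,t_k)$ with $t_0=1$. By \eqref{eq:pool}, $\xi_k=t_k/(p+1)$ and $t_{k+1}=pt_k/(p+1)$. Thus, $\bar x=0$, and the formula follows.

In item $(ii)$, $z-\lambda^k=(-e/p,1,t_k)$ with $t_0=1$. Putting $l_k:=(1+t_k^2)^{1/2}$, we have
\[
\xi_k=\frac{l_k-1}{p+1},\qquad t_{k+1}=t_k\Big(1-\frac{\xi_k}{l_k}\Big).
\]
So $t_k$ decreases to zero, $\bar x=0$, and $t_{k+1}^{-2}-t_k^{-2}\to1/(p+1)$. Hence, $t_k^2\sim(p+1)/k$ and $\xi_k\sim1/(2k)$.

In items $(iii)$ and $(iv)$, $z=(\sigma e,\sigma,1)$ with $\sigma=1$ and $\sigma=0$, respectively, and $\lambda^k=t_k(e/p,-1,0)$ with $t_0=0$. Putting $l_k:=((\sigma+t_k)^2+1)^{1/2}$, we obtain from \eqref{eq:pool} that
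\[
\xi_k=\sigma+\frac{l_k-\sigma-t_k}{p+1},\qquad t_{k+1}=t_k+\frac{p\,\xi_k}{p+1}\Big(1-\frac{\sigma+t_k}{l_k}\Big).
\]
The increment is a positive continuous function of $t_k\ge0$. Hence, $t_k\to\infty$, $l_k-\sigma-t_k\sim1/(2t_k)$, and $\bar x=\sigma(e,1,0)$. If $\sigma=1$, then
\[
t_{k+1}^3-t_k^3\to\frac{3p}{2p+2},\qquad t_k(x^k-\bar x)\to\Big(\frac e{2p+2},\frac1{2p+2},1\Big),
\]
which proves item $(iii)$. If $\sigma=0$, then $t_{k+1}^4-t_k^4\to p/(p+1)^2$ and $t_k\|x^k\|\to1/(2\sqrt{p+1})$, which proves item $(iv)$.
\end{proof}

\begin{remark}
The rate $k^{-1/3}$ holds on an open set of points $z$. Indeed, $\Lo_{p,q}\cap\A_2$ is the ray through $(e,1,0)$, so $\bar x_p>0$ whenever $\ip{z}{(e,1,0)}>0$. Then the $u_2$-coordinate vanishes on both $W$ and $\Lo_{p,q}^*\cap\bar x^\perp$. By \eqref{eq:mult}, there is no multiplier if this coordinate of $z$ is nonzero.
\end{remark}

\begin{remark}
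For a fixed scenario index, the portfolio problem in \cite[Section 6]{FGN} uses a hyperplane $u_1+\cdots+u_q=b$ with $b>0$. It meets the interior of the cone, so a multiplier exists, and it forces $\bar x_p\ge\|\bar u\|>0$. For this hyperplane the convergence is therefore linear for every $z$.
\end{remark}

\section{An application to products of second-order cones}\label{sec:prod}
Conic models usually involve several cones. Sections~\ref{sec:dual} and~\ref{sec:eb} apply to any number of them, and we now show that the resulting exponent is the best possible.
\begin{theorem}\label{th:prod}
Let $\K=\Lo_{p_1,q_1}\times\cdots\times\Lo_{p_m,q_m}$ with all $p_i\ge1$ and $q_i\ge2$, or, more generally, let $\K$ be as in \eqref{eq:K}. Put $N:=2^{m+2}-4$, and let $x^k$ be generated by \eqref{eq:dyk}.
\begin{itemize}
\item[$(1)$] For every affine subspace $\A$ meeting $\K$ and every $z$, we have $\|x^k-\bar x\|\lesssim k^{-1/N}$.
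\item[$(2)$] For some such $\A$ of codimension $2m-1$ and some $z$, we have $\|x^k-\bar x\|\asymp k^{-1/N}$.
\end{itemize}
\end{theorem}
\begin{proof}
Item (1) follows from Proposition~\ref{pr:up}, because $2^{m+1}-1\le N$.

To prove item (2), fix a frame of each $\Lo_{1,q_i}$. Write $M_ix=(a_i,b_i,v_i)$ and $\nu_i^k=(\alpha_i,\beta_i,\omega_i)$, and let $v_i'$ and $\omega_i'$ be the first coordinates of $v_i$ and $\omega_i$. Put
\[
\A:=\{x:~b_1=0,\quad a_i=1\text{ and }b_i=v_{i-1}'\text{ for }i=2,\ldots,m\}.
\]
Define $\bar x$ by $D\bar x=0$, $M_1\bar x=0$ and $M_i\bar x=(1,0,0)$ for $i\ge2$. Define $c$ by $\ip cx=v_m'$, and let $z:=\bar x+c$. On $\K\cap\A$ we find successively $v_1=0$, $b_2=0$, $v_2=0,\ldots,v_m=0$. Thus, \eqref{eq:opt} holds, and $\bar x$ is indeed the projection of $z$. It is not a tangency point, since $M_1\bar x=0$. So Proposition~\ref{pr:up} and Lemma~\ref{le:dyn} give
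\begin{equation}\label{eq:prod}
G_k\lesssim k^{-2/N},\qquad\beta_1\lesssim1+\|\lambda^k\|\lesssim k^{(2^{m+1}-3)/N}.
\end{equation}
We apply \eqref{eq:test} to the vectors of $V$ whose only nonzero coordinates are, respectively, $a_1=1$; $b_i=v_{i-1}'=1$; and $v_m'=1$. This gives
\[
\alpha_1=O(\|h^k\|),\qquad\beta_i+\omega_{i-1}'=O(\|h^k\|)\quad(2\le i\le m),\qquad\omega_m'=-1+O(\|h^k\|).
\]
Moreover, $2\alpha_i\beta_i\ge(\omega_i')^2$ for all $i$, and $\alpha_i=\ip{\nu_i^k}{M_i\bar x}\le G_k$ for $i\ge2$. In particular, $\alpha_m>0$, and hence $G_k>0$, for large $k$. We claim that
\[
|\omega_i'|\gtrsim G_k^{-(2^{m-i}-1)},\qquad i=m,m-1,\ldots,1.
\]
This is clear for $i=m$. If it holds for some $i\ge2$, then $\beta_i\ge(\omega_i')^2/(2G_k)\gtrsim G_k^{-(2^{m-i+1}-1)}$. Since $\beta_i+\omega_{i-1}'\to0$, the claim follows for $i-1$. For $i=1$ we obtain
\[
G_k^{-(2^m-2)}\lesssim(\omega_1')^2\le2\alpha_1\beta_1\lesssim\|h^k\|\beta_1.
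\]
By \eqref{eq:prod}, $\|h^k\|\gtrsim k^{(2^{m+1}-4)/N-(2^{m+1}-3)/N}=k^{-1/N}$, as required.
\end{proof}

\section{Final remarks}
We have found all the sublinear rates of Dykstra's algorithm for affine sections of a nonpolyhedral MESOC, and the slowest rate for a product of such cones. The order constraints affect the constants, but the list of exponents is the same for every $p$. In the slowest hyperplane example, the number of projections onto the cone needed to reach accuracy $\varepsilon$ is asymptotic to $1/(16p\varepsilon^4)$ as $\varepsilon\to0$, however quickly each of them is computed.

These are asymptotic statements for fixed data, and they concern the iteration \eqref{eq:dyk}. They do not restrict other methods. For a hyperplane, for instance, the dual variable is a scalar, and one may search for it by bracketing, as Wu and Ding \cite{WD} do for polyhedra. We have not determined the full list of exponents for $m\ge2$, or the slowest rate for the semidefinite cone. Lemma~\ref{le:dyn} uses only convexity, smoothness and semialgebraicity of the nonnegative function $G$, so it is available for both questions.

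\begin{thebibliography}{99}

\bibitem{FGN}
Ferreira~OP, Gao~Y, N\'emeth~SZ. Reducing the projection onto the monotone extended second-order cone to the pool-adjacent-violators algorithm of isotonic regression. arXiv:2102.02040. 2021.

\bibitem{BD}
Boyle~JP, Dykstra~RL. A method for finding projections onto the intersection of convex sets in Hilbert spaces. In: Advances in order restricted statistical inference. (Lect. Notes Stat.; Vol.~37). Springer; 1986. p.~28--47.

\bibitem{DH}
Deutsch~F, Hundal~H. The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case. Numer Funct Anal Optim. 1994;15:537--565.

\bibitem{Han}
Han~SP. A successive projection method. Math Program. 1988;40:1--14.

\bibitem{WP}
Wang~X, Pong~TK. Convergence rate analysis of a Dykstra-type projection algorithm. arXiv:2301.03026. 2023.

\bibitem{OSW}
Ochiai~H, Sekiguchi~Y, Waki~H. Convergence rate of alternating projection method for the intersection of an affine subspace and the second-order cone. arXiv:2401.02084. 2024.

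\bibitem{DLW}
Drusvyatskiy~D, Li~G, Wolkowicz~H. A note on alternating projections for ill-posed semidefinite feasibility problems. Math Program. 2017;162:537--548.

\bibitem{Malick}
Malick~J. A dual approach to semidefinite least-squares problems. SIAM J Matrix Anal Appl. 2004;26:272--284.

\bibitem{HM}
Henrion~D, Malick~J. Projection methods in conic optimization. In: Handbook on semidefinite, conic and polynomial optimization. Springer; 2012. p.~565--600.

\bibitem{Sturm}
Sturm~JF. Error bounds for linear matrix inequalities. SIAM J Optim. 2000;10:1228--1248.

\bibitem{Lourenco}
Louren\c{c}o~BF. Amenable cones: error bounds without constraint qualifications. Math Program. 2021;186:1--48.

\bibitem{JDST}
Ji~Z, Dud\'ik~M, Schapire~RE, Telgarsky~M. Gradient descent follows the regularization path for general losses. In: Proceedings of the 33rd Conference on Learning Theory; 2020.

\bibitem{KMP}
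Kurdyka~K, Mostowski~T, Parusi\'nski~A. Proof of the gradient conjecture of R.~Thom. Ann of Math. 2000;152:763--792.

\bibitem{Hoffman}
Hoffman~AJ. On approximate solutions of systems of linear inequalities. J Res Nat Bur Standards. 1952;49:263--265.

\bibitem{BCR}
Bochnak~J, Coste~M, Roy~MF. Real algebraic geometry. Springer; 1998.

\bibitem{Moreau}
Moreau~JJ. D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires. C R Acad Sci Paris. 1962;255:238--240.

\bibitem{BC}
Bauschke~HH, Combettes~PL. Convex analysis and monotone operator theory in Hilbert spaces. 2nd ed. Springer; 2017.

\bibitem{WD}
Wu~H, Ding~L. Efficient projection onto the intersection of structured polyhedra and a hyperplane. arXiv:2612.08427. 2026.

\end{thebibliography}
\end{document}
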